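\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The sparsity threshold for uniform improvements of the\\
Benjamini--Yekutieli and Bonferroni tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a test controlling the false discovery rate (FDR) under
arbitrary dependence can gain substantially over the classical tests without
ever losing against them. For the truncated Benjamini--Yekutieli (BY) test with
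$m$ hypotheses and truncation parameter $k$, the threshold lies at
$\min\{m/h_k,\sqrt{mk/h_k}\}$ false hypotheses, where $h_k$ is the $k$-th
harmonic number. This is $m/\log m$ for BY and $\sqrt m$ for Bonferroni. Below
the threshold, no non-randomized, permutation equivariant improvement gains more
than an arbitrarily small change of the level and of the number of rejections.
Above it, an explicit continuation with quadratic critical values gains an
unbounded factor. For Bonferroni the results cover all tests. Every FDR test
that never rejects fewer hypotheses than Bonferroni is forced to control the
family-wise error rate asymptotically when $o(\sqrt m)$ hypotheses are false. A
new step-down test dominating Holm's test is optimal in this class up to a
constant, and it attains the exact phase boundary of the class for sparse normal
mixtures.
\end{abstract}

\section{Introduction and motivation}\label{sec:intro}

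Genome studies produce a large number of $p$-values whose joint distribution is
unknown. Let $p=(p_1,\ldots,p_m)\in[0,1]^m$, $m\ge2$, belong to hypotheses
$H_1,\ldots,H_m$. We write $p_{1:m}\le\ldots\le p_{m:m}$ for the order
statistics, $p_{m+1:m}=\infty$, and $N(t)=\#\{i:p_i\le t\}$. The set $I_0$ of
true hypotheses has $m_0$ elements, and $m_1=m-m_0$ hypotheses are false. A
multiple test selects a rejection set $\cR\subset\{1,\ldots,m\}$ as a measurable
function of $p$ and possibly of an independent random number. With $R=|\cR|$,
$V=|\cR\cap I_0|$ and $0/0=0$, its false discovery rate and family-wise error
rate are
\[
\FDR=\E\Bigl(\frac VR\Bigr),\qquad \FWER=P(V>0).
\]
We fix a level $0<\alpha\le1/2$ and work in the following model.

\medskip
\noindent\textbf{Arbitrary dependence (AD):} \emph{We have $P(p_i\le t)\le t$
for all $i\in I_0$ and $t\in[0,1]$. Nothing else is known about the distribution
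of $p$.}
\medskip

A test is called \emph{valid} if $\FDR\le\alpha$ for every $I_0$ and every
distribution satisfying AD. Given non-decreasing critical values $\alpha_j$, the
step-up (SU) test rejects the hypotheses with the
$\max\{j:p_{j:m}\le\alpha_j\}$ smallest $p$-values. For the step-down (SD) test
this number is $\max\{j:p_{i:m}\le\alpha_i\text{ for all }i\le j\}$. Here
$\max\emptyset=0$. The SU test of Benjamini and Hochberg \cite{BH} with
$\alpha_j=\alpha j/m$ is not valid. Benjamini and Yekutieli \cite{BY} made it
valid by dividing the critical values by $h_m$, where $h_k=\sum_{i=1}^k1/i$.

For experiments with rare signals, Ditzhaus and Janssen \cite{DJ} reduced this
correction by truncation. Their SU test BH$(k)$, $1\le k\le m$, has the critical
values
\begin{equation}\label{eq:a}
a_j=\frac{\alpha\min(j,k)}{m\,h_k}
\end{equation}
and satisfies $\FDR\le\alpha m_0/m$ under AD; see also \cite{BR}. The family
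leads from the Bonferroni test ($k=1$) to the BY test ($k=m$). Its members are
not comparable, and a poor choice of $k$ costs discoveries. Ditzhaus and Janssen
argue that an FDR test should at least beat Bonferroni, in the sense that its
number of rejections is not smaller. They also report data on which BY fails to
do so. One would like to keep the guarantees of a given test and add power
elsewhere.

Accordingly, we call a valid test a \emph{uniform improvement} of another test
if, for every $p$, it makes at least as many rejections. This paper studies the
question:
\begin{itemize}
\item How much can be gained by a uniform improvement of BH$(k)$, and in
particular of the BY and Bonferroni tests?
\end{itemize}

Uniform improvements exist. Solari and Goeman \cite{SG} exploited the factor
$m_0/m$ in the FDR bound. The e-closure principle of Xu et al.\ \cite{Xu} yields
the closed BY test, which was improved again by Sun and Wang \cite{SW}. The
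latter authors developed a complete class theory for tests based on e-values and
point out that it does not cover $p$-values. Ramdas \cite{Ra} introduced the
anchored BY test, which spends the unused level $\alpha m_1/m$ explicitly. He
remarks that this construction should not be expected to help when
$m_0\approx m$, and he gives a limitation for a class of averaged scores. To our
knowledge, no bound for \emph{all} uniform improvements has been available. It
turns out that the condition $m_0\approx m$ is not the decisive one.

\subsection{A threshold for the number of signals}

The answer is governed by
\begin{equation}\label{eq:n}
n_k=\min\Bigl\{\frac m{h_k},\sqrt{\frac{mk}{h_k}}\Bigr\},
\end{equation}
see Table~\ref{tab:n}. We call a test \emph{symmetric} if it is non-randomized
and permuting the $p$-values permutes $\cR$ in the same way. If $m_1=o(n_k)$,
then every symmetric uniform improvement of BH$(k)$ makes, with probability
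tending to one, at most $1+o(1)$ times as many rejections as BH$(k)$ at level
$(1+o(1))\alpha$. This holds for every distribution of the data, including
independent ones. If $m_1/n_k\to\infty$, then one explicit symmetric uniform
improvement can multiply the number of rejections by an unbounded factor, even
when $m_0/m\to1$.

\begin{table}[ht]
\centering
\caption{The threshold $n_k$, up to a factor $1+o(1)$}\label{tab:n}
\medskip
\begin{tabular}{c|c|c|c}
 & Bonferroni, $k=1$ & $k\sim m^\gamma$, $0<\gamma<1$ & BY, $k=m$\\ \hline
\rule{0pt}{3ex}$n_k$ & $\sqrt m$ & $m^{(1+\gamma)/2}/\sqrt{\gamma\log m}$ & $m/\log m$
\end{tabular}
\end{table}

For $k=1$ symmetry is not needed. Every uniform improvement of Bonferroni
satisfies $\FWER\le\alpha+O(\alpha m_1^2/m)$ when the true $p$-values are
uniform. For rare signals, the modest requirement to beat Bonferroni therefore
turns FDR control back into FWER control.

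\subsection{Overview}

Section~\ref{sec:tests} introduces two valid tests with quadratic critical
values. Section~\ref{sec:main} contains the main results.
Theorem~\ref{th:point} bounds all symmetric uniform improvements at a fixed data
vector. It gives the threshold \eqref{eq:n} and a square root law for
non-sparse signals. Theorems~\ref{th:bonf} and \ref{th:opt} treat arbitrary
tests which beat Bonferroni. Normal mixtures are discussed in
Section~\ref{sec:normal}. Section~\ref{sec:misc} identifies the kind of
dependence that causes the obstruction. The proofs are given in
Section~\ref{sec:proofs}.

The least favorable distributions in these proofs use three known ideas. The
first is the extremal distribution for SU tests of Hommel \cite{Ho} and Guo and
Rao \cite{GR}. The second is to let false $p$-values hide whenever a true one is
small, as in Example~4.1 of Romano and Shaikh \cite{RS}. The third is to mix a
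given data vector into an extremal distribution, as Sun and Wang \cite{SW} do
for e-values. The new point is a quantitative account of how much mass the data
can receive in such a mixture and of the FDR which has to be given up in return.

\section{First improved tests under dependence}\label{sec:tests}

\subsection{Quadratic continuation of BH$(k)$}

Let $R^{(k)}$ be the number of rejections of BH$(k)$. The test BH$(k)^+$ starts
with these rejections and proceeds in step-down fashion. It rejects the
hypotheses with the $R^+$ smallest $p$-values, where
\begin{equation}\label{eq:plus}
R^+=\min\{j\ge R^{(k)}:p_{j+1:m}>q_j\},\qquad
q_j=\alpha\Bigl(\frac j{3m}\Bigr)^2 .
\end{equation}
Ties are never split by this rule, so the test is symmetric.

\begin{theorem}\label{th:plus}
For all $1\le k\le m$, the test BH$(k)^+$ is valid. Hence it is a uniform
improvement of BH$(k)$.
\end{theorem}

The values $q_j$ contain no logarithmic correction. SU tests with critical
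values of this order are known to be valid \cite{BR,Sa}, but they start far
below $a_1$. Theorem~\ref{th:plus} shows that such values can be appended to
BH$(k)$ without lowering its level. As in anchoring \cite{Ra}, the extra
rejections are paid for by the unused level $\alpha m_1/m$.

\subsection{A step-down test beating Holm}

For $k=1$ a refinement is useful. Let Q$_K$, $K\ge1$, be the SD test with the
critical values
\begin{equation}\label{eq:Q}
\alpha_j=\alpha\max\Bigl\{\frac1{m-j+1},\ \frac1m+K\,\frac{j^2-1}{5m^2}\Bigr\}.
\end{equation}
The test to be used is Q$_1$. The tests with $K>1$ serve only as benchmarks.

\begin{theorem}\label{th:Q}
The test Q$_1$ is valid. Hence it is a uniform improvement of Holm's test
\cite{Holm} and of the Bonferroni test.
\end{theorem}

\section{Main results}\label{sec:main}

\subsection{Uniform improvements of BH$(k)$}

Fix $0<\eta<1$. Let $R^{(k)}_\eta$ be the number of rejections of BH$(k)$ at
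level $(1+\eta)\alpha$. Define
\begin{equation}\label{eq:sigma}
u_k=\alpha\Bigl(\frac{n_k}m\Bigr)^2=\min\Bigl\{\frac\alpha{h_k^2},a_k\Bigr\},
\qquad
\sigma(p)=\sum_{i=1}^m\min\Bigl\{1,\frac{u_k}{p_i}\Bigr\}.
\end{equation}
The statistic $\sigma$ is a smoothed count of the $p$-values below $u_k$. Since
$k/h_k$ increases in $k$, we have $u_k\le a_k\le\alpha/h_m$. Thus $u_k\to0$ and
$a_k\to0$ as $m\to\infty$, uniformly in $k$. Likewise $n_k\to\infty$ uniformly
in $k$.

Our first result is deterministic and holds for each $m$.

\begin{theorem}\label{th:point}
Every symmetric uniform improvement of BH$(k)$ satisfies
\[
R(x)\le(1+\eta)\,R^{(k)}_\eta(x)\qquad\text{for all }x\in[0,1]^m\text{ with }
\sigma(x)\le\frac{\eta^3}{1600}\,n_k .
\]
\end{theorem}

No monotonicity or stepwise structure is assumed. In particular, the theorem
covers all closed and anchored versions of BY that are implemented
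symmetrically. The constant has not been optimized, and for $k=m$ the result is
mainly of asymptotic interest. In the next two theorems $k=k(m)$ is an arbitrary
sequence, and the tests and distributions may change with $m$.

\begin{theorem}[Sparsity threshold]\label{th:thr}\leavevmode
\begin{enumerate}
\item[(a)] For every symmetric uniform improvement of BH$(k)$ and every
distribution satisfying AD,
\[
P\bigl(R>(1+\eta)R^{(k)}_\eta\bigr)\le\frac{1600}{\eta^3}
\Bigl(\frac{m_1}{n_k}+\sqrt{\alpha u_k}\,\log\frac e{u_k}\Bigr).
\]
The right side tends to $0$ if $m_1/n_k\to0$.
\item[(b)] If $m_1/n_k\to\infty$, there are independent $p$-values, uniform on
$I_0$ and with $m_1$ false hypotheses, for which BH$(k)^+$ rejects all false
hypotheses while $R^{(k)}_\eta/m_1\to0$ in probability.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:point} also applies when a fixed proportion of the hypotheses is
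false. The dependence correction then drives the power of BH$(k)$ to zero.
Whether a uniform improvement can prevent this does not depend on $k$.

\begin{theorem}[Square root law]\label{th:sqrt}
Let each $p_i$ have the same continuous distribution function $F$, not depending
on $m$. Then $R^{(k)}_\eta/m\to0$ in probability, and the following holds.
\begin{enumerate}
\item[(a)] Suppose that $F(t)/\sqrt t\to0$ as $t\downarrow0$. Whatever the
dependence, every symmetric uniform improvement of BH$(k)$ satisfies
$P(R\le(1+\eta)R^{(k)}_\eta)\to1$. In particular, $R/m\to0$ in probability.
\item[(b)] Suppose that $F(t)/\sqrt t\to\infty$ as $t\downarrow0$ and that the
$p_i$ are independent. Then there is $t^*=t^*(F,\alpha)>0$ such that, with
probability tending to one, BH$(k)^+$ rejects all $H_i$ with $p_i\le t^*$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $k=m$, randomized tests have to be excluded from Theorem~\ref{th:point}. Xu
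and Ramdas \cite{XR} proved the validity of the SU test with the critical values
$a_{\min(\lfloor j/U\rfloor,m)}$, where $U$ is an independent uniform variable.
At $x=(3a_1,1,\ldots,1)$ and for large $m$, this test rejects $H_1$ with
probability $1/3$, although $R^{(m)}_\eta(x)=0$ and $\sigma(x)/n_m\to0$.
\end{remark}

\subsection{General tests beating Bonferroni}

In this subsection tests may be randomized and may treat the hypotheses
differently. The proofs use FDR control only for distributions with exactly
uniform true $p$-values. Independent $p$-values with a common non-increasing
density arise, for instance, in the two-groups mixture model with monotone
likelihood ratio.

\begin{theorem}\label{th:bonf}
Consider any uniform improvement of the Bonferroni test.
\begin{enumerate}
\item[(a)] For every distribution with uniform $p_i$, $i\in I_0$,
\begin{equation}\label{eq:fwer}
\FWER\le\frac{m_0}m\,\alpha+\frac\alpha{(1-\alpha)^2}\,\frac{m_1(m_1+1)}m .
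\end{equation}
\item[(b)] Let $p_1,\ldots,p_m$ be i.i.d.\ with a non-increasing density and
distribution function $F$. For all $t\ge\alpha/m$ with $F(t)<1$,
\begin{equation}\label{eq:share}
\E\Bigl(\frac{\#\{i\in\cR:p_i>t\}}R\Bigr)\le
\frac\alpha{(1-\alpha)^2}\,\frac{F(t)^2}{t\,(1-F(t))}.
\end{equation}
\item[(c)] In the setting of (b), let $b=mF(\alpha/m)<m$ be the expected number
of Bonferroni rejections. Then
\[
P\bigl(\cR\ne\{i:p_i\le\alpha/m\}\bigr)\le\frac{b^2(b+2)}{(1-\alpha)^2(m-b)} .
\]
\end{enumerate}
\end{theorem}

\begin{example}
Take $m=5\cdot10^5$ and $\alpha=0.05$. With $100$ false hypotheses, every
uniform improvement of Bonferroni has $\FWER\le0.0512$. In the setting of (c)
with $b=20$, it returns exactly the Bonferroni list with probability above
$0.98$, however many signals are present.
\end{example}

\begin{remark}[Sharpness]
The test Q$_1$ attains the orders in (a) and (c). For (a), set the false
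$p$-values to $0$ and let the true ones be $U+i/m_0$ modulo $1$,
$i=1,\ldots,m_0$, with $U$ uniform. Then
\[
\FWER=\min\{1,m_0\alpha_{m_1+1}\}\ge
\min\Bigl\{1,\frac{m_0}m\alpha\Bigl(1+\frac{m_1(m_1+2)}{5m}\Bigr)\Bigr\}.
\]
For (c), suppose that $b^3/m\to\infty$ and $F(2\alpha/m)\ge(1+c)F(\alpha/m)$ for
a fixed $c>0$. Put $\zeta=\min\{1,b^2/(20m)\}$. By concavity of $F$, the
expected number of $p$-values in $(\alpha/m,(1+\zeta)\alpha/m]$ is at least
$c\zeta b\to\infty$. With probability tending to one, this interval is occupied
and $N(\alpha/m)\ge b/2$. Then Q$_1$ rejects more than Bonferroni.
\end{remark}

The next result states that the quadratic shape \eqref{eq:Q} is optimal up to
its constant, simultaneously for all non-increasing densities. The competing
test may be designed with knowledge of the density.

\begin{theorem}\label{th:opt}
Let $p_1,\ldots,p_m$ be i.i.d.\ with a non-increasing density, and let $R_K$ be
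the number of rejections of Q$_K$. Every uniform improvement of the Bonferroni
test satisfies
\[
\E\Bigl(\frac{(R-R_K)_+}R\Bigr)\le\frac4{(1-\alpha)\sqrt K}.
\]
\end{theorem}

\section{Normal mixture examples}\label{sec:normal}

Let each $H_i$ be false with probability $\varepsilon$. The statistic $X_i$ is
$N(0,1)$ if $H_i$ is true and $N(\mu,\tau^2)$ otherwise, independently over $i$.
Put $p_i=1-\Phi(X_i)$. The $p_i$ have the distribution function
$F(t)=(1-\varepsilon)t+\varepsilon F_1(t)$, where $F_1$ belongs to the false
hypotheses. The power of a test is $\E(R-V)/(m\varepsilon)$.

\begin{example}[Fixed parameters]
For fixed $\varepsilon>0$, $\mu$ and $\tau\ge1$ we have
$F_1(t)=t^{1/\tau^2+o(1)}$ as $t\downarrow0$. By Theorem~\ref{th:sqrt}, the
power of every symmetric uniform improvement of BY tends to $0$ if $\tau^2<2$.
If $\tau^2>2$, the power of BY still tends to $0$, but that of BH$(m)^+$ stays
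bounded away from $0$. In the shift model $\tau=1$, $\mu>0$, we have
$b=m^{o(1)}$. By Theorem~\ref{th:bonf}(c), every uniform improvement of
Bonferroni then coincides with Bonferroni with probability tending to one.
\end{example}

Now let $\tau=1$, $\varepsilon=m^{-\beta}$ and $\mu=\sqrt{2\rho\log m}$ with
$0<\beta<1$ and $\rho>0$, as in \cite{DoJ}. The Bonferroni test has power
tending to $1$ for $\rho>1$ and to $0$ for $\rho<1$. For FDR tests the boundary
is $\rho=\beta$ \cite{AC}. The BY test attains it, because $N(m^{-v})$ is of
order $m^{1-\beta}$ for $\beta<v<\rho$, so that all $p$-values below $m^{-v}$
are rejected. The requirement to beat Bonferroni produces a third boundary,
\[
\rho^*(\beta)=\begin{cases}
\bigl(1-\sqrt{1/2-\beta}\bigr)^2,&0<\beta\le1/18,\\
2\beta,&1/18\le\beta\le1/2,\\
1,&1/2\le\beta<1.
\end{cases}
\]

\begin{theorem}\label{th:phase}
If $\rho<\rho^*(\beta)$, the power of every sequence of uniform improvements of
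the Bonferroni test tends to $0$. If $\rho>\rho^*(\beta)$, the power of Q$_1$
tends to $1$.
\end{theorem}

\section{Miscellaneous}\label{sec:misc}

The collapse \eqref{eq:fwer} is caused by dependence \emph{between} true and
false $p$-values. Dependence among the true ones is neither necessary nor
sufficient for it. For independent true $p$-values, the Bonferroni threshold
does not exhaust the level, and its role is taken by the \v Sid\'ak threshold
$t_1=1-(1-\alpha)^{1/m}$.

\begin{theorem}\label{th:misc}\leavevmode
\begin{enumerate}
\item[(a)] Let a symmetric test have $\FDR\le\alpha$ for all distributions under
which $(p_i)_{i\in I_0}$ are i.i.d.\ uniform. Suppose that $R\ge1$ whenever
$p_{1:m}\le t_1$. Then $\FWER\le\alpha+2\alpha m_1(m_1+1)/m$ for all these
distributions.
\item[(b)] Suppose that $P(p_i\le t\mid p_j,\ j\notin I_0)\le t$ for all
$i\in I_0$ and $t\in[0,1]$. Let $0<c<1$ satisfy $c\log(e/c)\le\alpha$. Then the
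SD test with $\alpha_j=\max(\alpha,cj)/m$ has $\FDR\le\alpha$.
\end{enumerate}
\end{theorem}

The test in (b) beats Bonferroni and has linear critical values with a slope $c$
that does not depend on $m$. For $\alpha=0.05$ one can take $c=0.0087$. Its
proof adapts the conditioning argument of Lehmann and Romano
\cite[Theorem~3.1]{LR}. The constant is the one obtained by Su \cite{Su} in the
model of (a).

\section{Proofs}\label{sec:proofs}

The results of Section~\ref{sec:main} are treated first, followed by those of
Sections~\ref{sec:tests}, \ref{sec:normal} and \ref{sec:misc}. Two standard
facts are used repeatedly. Under AD, every non-increasing $\phi\ge0$ satisfies
\begin{equation}\label{eq:cal}
\E\sum_{i\in I_0}\phi(p_i)\le m_0\int_0^1\phi(y)\,dy .
\end{equation}
For i.i.d.\ $p_i$ with continuous distribution function $F$, the process
$N(t)/(mF(t))$ is a reverse martingale with mean $1$ and variance at most
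$1/(mF(t))$. Doob's inequality gives
\begin{equation}\label{eq:conc}
P\bigl(N(t)\ge mF(t)/2\text{ for all }t\ge t'\bigr)\ge1-\frac4{mF(t')} .
\end{equation}
Step functions defined on left-open intervals are extended to $0$ by continuity.

\subsection{Proof of Theorem \ref{th:point}}

Put $a_0=0$, $\omega_j=1/(j(j+1))$ for $j<k$, $\omega_k=1/k$, and
\[
g(y)=\sum_{j=1}^k\omega_j\one\{y\le a_j\}.
\]
Then $g=1/j$ on $(a_{j-1},a_j]$ for $j\le k$, and $g=0$ beyond $a_k$. Moreover,
$g(y)\le a_1/y$ and $m\sum_j\omega_ja_j=\alpha$.

\begin{lemma}\label{le:1}
Let $\cR$ be a symmetric uniform improvement of BH$(k)$. Let $x\in[0,1]^m$, let
$S\subset\{1,\ldots,m\}$ be non-empty, and put
$G(t)=\#\{i\in S:x_i\le t\}/|S|$. Suppose that $0<\delta<1$ and
$0<w\le1-\alpha$ satisfy $wG(t)\le\delta t$ for all $t\ge0$. Then
\begin{equation}\label{eq:le1}
\frac{|\cR(x)\cap S|}{R(x)}\le\sum_{i\in S}g\bigl((1-\delta)x_i\bigr)
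+\frac{\alpha(m-|S|)}{mw}.
\end{equation}
\end{lemma}

\begin{proof}
Let $c_0=0$ and $c_j=\inf_{t\ge a_j}(t-wG(t))$ for $1\le j\le k$. These numbers
are non-decreasing, and $0\le c_j\le a_j$. Put $\pi_j=m(c_j-c_{j-1})/j$.
Summation by parts gives $\pi:=\sum_j\pi_j=m\sum_j\omega_jc_j\le\alpha$. Generate
$p$ as follows.
\begin{itemize}
\item With probability $\pi_j$, $1\le j\le k$, choose a uniformly random subset
of $\{1,\ldots,m\}$ of size $j$. Set its $p$-values to $a_j$ and all others to
$1$.
\item With probability $w$, take $x$ and permute its coordinates in $S$
uniformly at random.
\item With probability $1-\pi-w\ge0$, take $(1,\ldots,1)$.
\end{itemize}
Let $i\in S$ and $t<1$, and let $j\le k$ be the largest index with $a_j\le t$.
Then $P(p_i\le t)=c_j+wG(t)\le t$. Hence AD holds with $I_0=S$.

In the first case BH$(k)$ makes a rejection, so $R\ge1$. The vector is then
exchangeable, and by symmetry the conditional mean of $V/R$ is $|S|/m$. In the
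second case $V/R$ equals the left side of \eqref{eq:le1}. Validity yields
\begin{equation}\label{eq:budget}
w\,\frac{|\cR(x)\cap S|}{R(x)}\le\alpha-\pi\frac{|S|}m
=\alpha\frac{m-|S|}m+|S|\sum_{j=1}^k\omega_j(a_j-c_j).
\end{equation}
We have $a_j-c_j=\sup_{t\ge a_j}\{wG(t)-(t-a_j)\}$. For $t>a_j/(1-\delta)$ the
term in braces is at most $a_j-(1-\delta)t<0$. Therefore
$a_j-c_j\le wG(a_j/(1-\delta))$. The last term of \eqref{eq:budget} is thus at
most $w\sum_{i\in S}g((1-\delta)x_i)$.
\end{proof}

We now prove the theorem. Write $n=n_k$, $u=u_k$, $\sigma=\sigma(x)$, $r=R(x)$
and $r'=R^{(k)}_\eta(x)$, and let $N$ count the coordinates of $x$. By the
definition of an SU test,
\begin{equation}\label{eq:su}
N((1+\eta)a_{r'})=r'\qquad\text{and}\qquad
x_{j:m}>(1+\eta)a_j\quad\text{for }j>r'.
\end{equation}
Assume that $\sigma\le\eta^3n/1600$ and $r>(1+\eta)r'$. Put $\delta=\eta/8$. Let
$A$ consist of $\lceil\delta r\rceil$ elements of $\cR(x)$ with the largest
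coordinates, and let
\[
S=A\cup\bigl\{i:x_i>\max(2u,(1+\eta)a_{r'})\bigr\}.
\]
We show that \eqref{eq:le1} is violated.

\emph{Step 1: the contribution of $A$.} The index
$\ell=r-\lceil\delta r\rceil+1$ satisfies $r\ge\ell>(1-\delta)r\ge r'$. Since
$a_j/j$ is non-increasing, \eqref{eq:su} gives for $i\in A$
\begin{equation}\label{eq:A}
x_i\ge x_{\ell:m}>(1+\eta)a_\ell\ge(1+\eta)(1-\delta)a_r .
\end{equation}
Hence $(1-\delta)x_i>\gamma a_r$ with
$\gamma=(1+\eta)(1-\delta)^2\ge1+\eta/2$. If $r\ge k$, then
$g((1-\delta)x_i)=0$. If $r<k$, then $a_r=ra_1$ and
$g((1-\delta)x_i)\le1/(\gamma r)$. In both cases
\begin{equation}\label{eq:s1}
\frac{|A|}r-\sum_{i\in A}g((1-\delta)x_i)\ge\delta\Bigl(1-\frac1\gamma\Bigr)
\ge\frac{\eta^2}{24}.
\end{equation}

\emph{Step 2: the rest of $S$.} Let $W=\sum_{i:x_i>2u}g(x_i/2)$. If $u=a_k$,
then $W=0$. Otherwise $n=m/h_k$ and $a_1/u=1/n$, so that
$g(x_i/2)\le2a_1/x_i=(2/n)(u/x_i)$. As $g$ is non-increasing, we obtain in both
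cases
\begin{equation}\label{eq:s2}
\sum_{i\in S\setminus A}g((1-\delta)x_i)\le W\le\frac{2\sigma}n<\frac12 .
\end{equation}

\emph{Step 3: the complement of $S$.} The definition of $\sigma$ implies
\begin{equation}\label{eq:N}
N(t)\le\sigma t/u\qquad\text{for }t\ge u.
\end{equation}
We claim that $r'\le2N(2u)$. Otherwise more than $r'/2$ coordinates lie in
$(2u,2a_{r'}]$. Each contributes at least $1/r'$ to $W$, which contradicts
\eqref{eq:s2}. Using \eqref{eq:su} and \eqref{eq:N}, we get
\begin{equation}\label{eq:s3}
m-|S|\le\max\{N(2u),r'\}\le4\sigma\le m/2 .
\end{equation}

\emph{Step 4: the weight $w$.} By \eqref{eq:A}, all $i\in S$ satisfy
$x_i>(1+\eta)a_{r'}$. Let $t<a_k$ and $G(t)>0$. Then $N(t)>r'$, and
\eqref{eq:su} gives $a_{N(t)}<t<a_k$. Hence
\[
N(t)<\frac t{a_1}=\frac{tmh_k}\alpha\le\frac{tm^2}{\alpha n}.
\]
For $t\ge a_k\ge u$, \eqref{eq:N} gives $N(t)\le nt/u=tm^2/(\alpha n)$ as well.
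Since $|S|\ge m/2$, we have $G(t)\le2tm/(\alpha n)$ for all $t$. So
Lemma~\ref{le:1} applies with $w=\delta\alpha n/(2m)\le1-\alpha$.

Combining \eqref{eq:le1} with \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3}
yields
\[
\frac{\eta^2}{24}\le\frac{2\sigma}n+\frac{8\sigma}{\delta n}
\le\frac{66\,\sigma}{\eta n}\le\frac{66}{1600}\,\eta^2<\frac{\eta^2}{24},
\]
a contradiction. \qed

\subsection{Proof of Theorem \ref{th:thr}}

\underline{(a):} By \eqref{eq:cal}, $\E\sigma\le m_1+mu_k\log(e/u_k)$. Also
$mu_k/n_k=\sqrt{\alpha u_k}$. Apply Theorem~\ref{th:point} and Markov's
inequality.

\underline{(b):} Let $\ell=\lceil m_1^{3/4}n_k^{1/4}\rceil$, so that
$\ell\to\infty$ and $\ell/m_1\to0$. Once $m_1\ge n_k$,
\begin{equation}\label{eq:ratio}
\frac{q_\ell}{a_{m_1}}=\frac{\ell^2}{9m_1^2}
\max\Bigl\{\frac{m_1h_k}m,\frac{m_1^2h_k}{mk}\Bigr\}
\ge\frac{\ell^2}{9m_1^2}\,\frac{m_1}{n_k}\ge\frac19\sqrt{\frac{m_1}{n_k}}
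\to\infty .
\end{equation}
Set $\ell$ false $p$-values to $0$ and the other $m_1-\ell$ to $q_\ell$. Let the
true ones be i.i.d.\ uniform. Then $R^+\ge R^{(k)}\ge\ell$. Every $p$-value not
rejected by BH$(k)^+$ exceeds $q_{R^+}\ge q_\ell$. Hence all false hypotheses
are rejected.

Fix $\alpha'\in((1+\eta)\alpha,1)$. The number of true $p$-values not exceeding
$(1+\eta)a_j$ is binomial with mean at most $(1+\eta)\alpha j$. By Chernoff's
inequality and a union bound, with probability tending to one it is at most
$\alpha'j$ for all $j\ge\ell$. On this event $r'=R^{(k)}_\eta\ge\ell$ satisfies
$r'\le m_1+\alpha'r'$. By \eqref{eq:ratio}, for large $m$,
\[
(1+\eta)a_{r'}\le\frac{2a_{m_1}}{1-\alpha'}<q_\ell .
\]
So only $\ell$ false hypotheses are among these $r'$ rejections, and
$r'\le\ell/(1-\alpha')=o(m_1)$. \qed

\subsection{Proof of Theorem \ref{th:sqrt}}

Write $u=u_k$ and $n=n_k$. The first claim follows from
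$\E R^{(k)}_\eta\le mF(2a_k)$ and $a_k\to0$.

\underline{(a):} Since $\min\{1,u/y\}=u+u\int_u^1\one\{y\le t\}t^{-2}\,dt$, we
have
\[
\frac{\E\sigma}n=\sqrt{\alpha u}\,\Bigl(1+\int_u^1\frac{F(t)}{t^2}\,dt\Bigr).
\]
This tends to $0$ because $F(t)=o(\sqrt t)$ and $u\to0$. Apply
Theorem~\ref{th:point}.

\underline{(b):} Choose $t^*>0$ with $F(t)\ge8\sqrt{t/\alpha}$ on $[0,t^*]$. For
large $m$ we have $u\le t^*$ and $mF(u)\ge8n\to\infty$. By \eqref{eq:conc}, with
probability tending to one,
\[
N(t)\ge4m\sqrt{t/\alpha}\qquad\text{for all }t\in[u,t^*].
\]
On this event $N(u)\ge4n$. Since $a_1n\ge u$ and $a_k\ge u$, it follows that
$a_{N(u)}\ge u$ and hence $R^{(k)}\ge4n$. If $j\ge4n$ and $q_j\le t^*$, then
$q_j\ge u$ and $N(q_j)\ge4j/3>j$. The continuation \eqref{eq:plus} cannot stop
at such a $j$. Thus $q_{R^+}>t^*$, and all $p$-values up to $t^*$ are rejected.
\qed

\subsection{Proof of Theorem \ref{th:bonf}}

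Put $t_0=\alpha/m$. Let $\varphi_S(x)$ be the mean of $|\cR\cap S|/R$ at the
data $x$, taken over the randomization of the test.

\begin{lemma}\label{le:2}
Consider a uniform improvement of the Bonferroni test. Let
$S\subset\{1,\ldots,m\}$ and $\lambda>0$. Let $\nu$ be a finite measure on
$[0,1]^m$ whose $i$-th marginal has a density bounded by
$\lambda\one_{(t_0,1]}$ for each $i\in S$. Then
\[
\int\varphi_S\,d\nu\le\frac{\lambda\alpha}{(1-\alpha)^2}\,\frac{m-|S|}m .
\]
\end{lemma}

\begin{proof}
We may assume $S\ne\emptyset$. Let $P_i$ be the law of independent $p$-values
with $p_i$ uniform on $[0,t_0]$ and all others uniform on $(t_0,1]$. Put
$M_{ij}=\int\varphi_{\{j\}}\,dP_i$. Under $P_i$ we have $R\ge1$, so
$\sum_jM_{ij}=1$. Consider the measure
\[
t_0\sum_{i\in S}P_i+w\nu,\qquad w=\frac{1-|S|t_0}{(1-t_0)\lambda}
\ge\frac{1-\alpha}\lambda .
\]
For $i\in S$, its $i$-th marginal has density $1$ on $[0,t_0]$. On $(t_0,1]$ the
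density is at most $(|S|-1)t_0/(1-t_0)+w\lambda=1$. The differences between
Lebesgue measure and these marginals are therefore non-negative measures of
equal mass. Adding a suitably normalized product of them, with the coordinates
outside $S$ set to $1$, gives a probability measure with uniform marginals on
$S$. Validity for $I_0=S$ implies
$t_0\sum_{i,j\in S}M_{ij}+w\int\varphi_S\,d\nu\le mt_0$, that is,
\begin{equation}\label{eq:star}
w\int\varphi_S\,d\nu\le t_0\Bigl(m-|S|+\sum_{i\in S}\sum_{j\notin S}M_{ij}\Bigr).
\end{equation}

It remains to bound $D=\sum_{i\ne j}M_{ij}$, the sum of all off-diagonal
entries. Apply \eqref{eq:star} with $S=\{1,\ldots,m\}\setminus\{j\}$, $\nu=P_j$
and $\lambda=1/(1-t_0)$. This gives
\[
(1-\alpha+t_0)\sum_{i:i\ne j}M_{ji}\le t_0\Bigl(1+\sum_{i:i\ne j}M_{ij}\Bigr).
\]
Summation over $j$ yields $(1-\alpha+t_0)D\le\alpha+t_0D$, so
$D\le\alpha/(1-\alpha)$.

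Now return to a general $S$. The double sum in \eqref{eq:star} vanishes if
$|S|=m$, and it is at most $D$ otherwise. In both cases the bracket is at most
$(m-|S|)/(1-\alpha)$. The lower bound on $w$ completes the proof.
\end{proof}

\underline{(a):} Let $B$ be the event that $p_i>t_0$ for all $i\in I_0$. Its
complement has probability at most $\alpha m_0/m$. Apply Lemma~\ref{le:2} with
$S=I_0$, $\lambda=1$ and $\nu$ the law of $p$ restricted to $B$. Since
$V/R\ge1/(m_1+1)$ on $\{V>0\}$,
\[
P(\{V>0\}\cap B)\le(m_1+1)\,\frac{\alpha m_1}{(1-\alpha)^2m}.
\]

\underline{(b):} Condition on the set $T=\{i:p_i\le t\}$. The coordinates
outside $T$ then have densities on $(t,1]$ which are bounded by
\begin{equation}\label{eq:lam}
\lambda(t)=\frac{F(t)}{t(1-F(t))},
\end{equation}
because the density of $F$ is at most $F(t)/t$ beyond $t$. Lemma~\ref{le:2},
applied to the complement of $T$ and the conditional law, gives
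\begin{equation}\label{eq:cond}
\E\Bigl(\frac{|\cR\setminus T|}R\Bigm|T\Bigr)\le
\frac{\lambda(t)\,\alpha}{(1-\alpha)^2}\,\frac{|T|}m .
\end{equation}
Take expectations and use $\E|T|=mF(t)$.

\underline{(c):} Let $t=t_0$. Since $R\ge|T|$, the event $\cR\ne T$ implies
$\cR\setminus T\neq\emptyset$ and hence $|\cR\setminus T|/R\ge1/(|T|+1)$.
Multiply \eqref{eq:cond} by $|T|+1$ and take expectations. The claim follows
from $\alpha\lambda(t_0)/m=b/(m-b)$ and $\E[|T|(|T|+1)]\le b(b+2)$. \qed

\subsection{Proof of Theorem \ref{th:opt}}

Let $T$ be the rejection set of Q$_K$, $J=|T|$ and $X=(R-J)_+/R$. If $J=m$, then
$X=0$. If $J<m$, put $\theta=\alpha_{J+1}\ge t_0$. Then $N(\theta)=J$, and
$F(\theta)<1$ almost surely.

For a set $A$ of size $j<m$, the event $\{T=A\}$ is the intersection of an event
determined by $(p_i)_{i\in A}$ with
$\{p_i>\alpha_{j+1}\text{ for all }i\notin A\}$. Given $T$, the coordinates
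outside $T$ therefore have densities on $(\theta,1]$ bounded by
$\lambda(\theta)$ from \eqref{eq:lam}. We have $X\le|\cR\setminus T|/R$ and
$\theta\ge\alpha KJ(J+2)/(5m^2)$. Lemma~\ref{le:2} gives
\[
\E(X\mid T)\le\frac5{K(1-\alpha)^2}\,\frac{mF(\theta)}{(J+2)(1-F(\theta))}.
\]
Also $X\le(m-J)/m$. The geometric mean of the two bounds is
\[
\frac{\sqrt{5\,Y_1Y_2}}{(1-\alpha)\sqrt K},\qquad\text{where }
Y_1=\frac{mF(\theta)}{J+2},\quad Y_2=\frac{m-J}{m(1-F(\theta))}.
\]
Set $Y_1=Y_2=0$ on $\{J=m\}$.

The variables $U_i=F(p_i)$ are i.i.d.\ uniform, and $F(\theta)\le U_{J+1:m}$.
The sequence $L_j=(m+1)U_{j:m}/j$ consists of averages of exchangeable rescaled
spacings. It is a reverse martingale with mean $1$ and
$\mathrm{Var}(L_1)\le1$. Doob's $L^2$ inequality yields
$\E Y_1\le\E\max_jL_j\le3$.

The sequence $(m-N(\alpha_j))/(m(1-F(\alpha_j)))$, defined as $0$ if
$F(\alpha_j)=1$, is a non-negative supermartingale in $j$ with mean at most $1$.
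The index $J+1$ is the first $j$ with $N(\alpha_j)<j$, so it is a stopping time.
Hence $\E Y_2\le1$. By the Cauchy--Schwarz inequality,
$\E X\le\sqrt{15}/((1-\alpha)\sqrt K)$. \qed

\subsection{Proof of Theorem \ref{th:plus}}

Write $s=m_1$ and $r=R^{(k)}$. Let $\Delta$ be the difference between the values
of $V/R$ for BH$(k)^+$ and for BH$(k)$. For BH$(k)$ we have
$V/R\le\sum_{i\in I_0}g(p_i)$, so its FDR is at most $\alpha m_0/m$ by
\eqref{eq:cal}. It suffices to show $\E\Delta\le\alpha s/m$.

Outside the event $B=\{R^+>r\}$ we have $\Delta=0$. On $B$,
\[
a_r\le a_{r+1}<p_{r+1:m}\le q_r .
\]
This forces $r\ge1$ and $r\ge j_0$, where $j_0=\min\{1\le j\le m:a_j<q_j\}$. If
no such index exists, $B$ is empty. If $s=0$, both tests have $V/R=1$ on $B$.
So let $s\ge1$.

\emph{The event $B\cap\{r<2s\}$.} Let $\phi_1=1/\min(j,s)$ on $(q_{j-1},q_j]$
for $j\le2s$, and $\phi_1=0$ beyond $q_{2s}$. If $R^+\le2s$, every rejected
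$p$-value is at most $q_{R^+}$ and has $\phi_1(p_i)\ge1/R^+$. If $R^+>2s$, then
$p_{2s:m}\le q_{2s-1}$, and at least $s$ true $p$-values have
$\phi_1(p_i)\ge1/s$. In both cases $\Delta\le\sum_{i\in I_0}\phi_1(p_i)$.
Moreover,
\[
\int\phi_1\le\frac\alpha{9m^2}\Bigl(\sum_{j=1}^s\frac{2j-1}j+\frac{3s^2}s\Bigr)
\le\frac{5\alpha s}{9m^2}.
\]

\emph{The event $B\cap\{r\ge2s\}$.} Here BH$(k)$ already rejects at least
$r-s\ge r/2$ true hypotheses, so $\Delta\le s/r$. Let
$\phi_2=2s/\max(j,j_0)^2$ on $(a_{j-1},a_j]$ for $j\le k$, and $\phi_2=0$ beyond
$a_k$. Each of these true hypotheses has $\phi_2(p_i)\ge2s/r^2$, because
$p_i\le a_r$ and $r\ge j_0$. Hence $\Delta\le\sum_{i\in I_0}\phi_2(p_i)$.
Moreover,
\[
\int\phi_2=2s\Bigl(\frac{a_{j_0}}{j_0^2}+\sum_{j_0<j\le k}\frac{a_1}{j^2}\Bigr)
\le\frac{4s\,a_{j_0}}{j_0^2}\le\frac{4s\,q_{j_0}}{j_0^2}=\frac{4\alpha s}{9m^2},
\]
since the sum is empty unless $j_0<k$, in which case it is at most
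$a_1/j_0=a_{j_0}/j_0^2$.

By \eqref{eq:cal}, $\E\Delta\le m\int(\phi_1+\phi_2)\le\alpha s/m$. \qed

\subsection{Proof of Theorem \ref{th:Q}}

Write $s=m_1$ and assume $m_0\ge1$. If $V>0$, then some true $p$-value is at
most $\alpha_{s+1}$. If $\alpha_{s+1}=\alpha/m_0$, this gives
$\FDR\le\FWER\le\alpha$. Otherwise the second term of \eqref{eq:Q} is the larger
one at $j=s+1$, which means $s\ge1$ and
\[
\kappa:=\frac m{m_0}<\frac{s+2}5 .
\]
Since $\kappa\ge1$, we have $s>3$. The inequality is equivalent to
$(s-3)(m_0-5)>15$, so $m_0\ge6$.

Let $L=\lceil(s+1)m_0/m\rceil$ and $J=s+L$. Then $s+1\le J\le\min(2s+1,m)$. With
$\alpha_0=0$, let $\phi=1/\min(j,s+1)$ on $(\alpha_{j-1},\alpha_j]$ for
$j\le J$, and $\phi=0$ beyond $\alpha_J$. We claim that
\begin{equation}\label{eq:claim}
\frac VR\le\sum_{i\in I_0}\phi(p_i).
\end{equation}
If $R\le J$, every rejected $p$-value has $\phi(p_i)\ge1/R$. If $R>J$, let
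$z=R-V\in[0,s]$. At least $J-z$ true $p$-values are at most $\alpha_J$, and
$V/R\le m_0/(m_0+z)$. So it suffices to verify
\[
\frac{m_0}{m_0+z}\le\frac{J-z}{s+1}.
\]
This holds at $z=0$ and at $z=s$. It holds in between because the left side is
convex in $z$ and the right side is linear. This proves \eqref{eq:claim}.

Write $\alpha_j=\alpha/m+\alpha b_j/m^2$ with
$b_j=(j-1)\max\{m/(m-j+1),(j+1)/5\}$. By \eqref{eq:cal} and summation by parts,
\begin{equation}\label{eq:Qb}
\FDR\le\frac{m_0}m\alpha+\frac\alpha{\kappa m}
\Bigl(\sum_{j=1}^s\frac{b_j}{j(j+1)}+\frac{b_J}{s+1}\Bigr).
\end{equation}
For $j\le s$ we have $m/(m-j+1)\le\kappa$ and $(j-1)/(j(j+1))\le1/6$. Thus each
term of the sum is at most $\kappa/5$. Next,
$m-J+1=m_0-L+1>m_0(m_0-1)/m$, and therefore
\[
\frac m{m-J+1}<\kappa^2\frac{m_0}{m_0-1}<\kappa\,\frac{6(s+2)}{25}
\le\kappa\,\frac{2(s+1)}5 .
\]
Also $(J+1)/5\le2(s+1)/5$ and $J-1\le2s$. Hence $b_J/(s+1)\le4\kappa s/5$. The
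bracket in \eqref{eq:Qb} is at most $\kappa s$, and
$\FDR\le\alpha(m_0+s)/m=\alpha$. \qed

\subsection{Proof of Theorem \ref{th:phase}}

The density of $F$ is non-increasing. Normal tail estimates give
$F_1(m^{-v})=m^{-(\sqrt v-\sqrt\rho)_+^2+o(1)}$, uniformly for $v$ in compact
subsets of $(0,\infty)$. Moreover, $F_1(m^{-v})\to1$ for $v<\rho$. For
$t=m^{-v}$ we obtain
\[
\frac{(\varepsilon F_1(t))^2}t=m^{\psi(v)+o(1)},\qquad
\psi(v)=v-2\beta-2(\sqrt v-\sqrt\rho)_+^2 .
\]
For $\beta\le1/2$ we have
$\rho^*(\beta)=\max\{2\beta,(1-\sqrt{1/2-\beta})^2\}$.

Let $\rho<\rho^*(\beta)$. If $\rho<\min(2\beta,1)$, choose $v$ with
$\max(\rho,\beta)<v<\min(2\beta,1)$. Otherwise $\beta<1/2$ and
$\rho<(1-\sqrt{1/2-\beta})^2$, and we choose $v=1$. In both cases $\psi(v)<0$
and $\max(\rho,\beta)<v\le1$. For $t=m^{-v}$ it follows that $F(t)^2/t\to0$ and
$F(t)/\varepsilon\to0$. By \eqref{eq:share} and Markov's inequality,
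$P(R>2N(t))\to0$. Since $\E m_1^2\le2(m\varepsilon)^2$, the Cauchy--Schwarz
inequality gives
\[
\E(R-V)\le2mF(t)+\E\bigl(m_1\one\{R>2N(t)\}\bigr)=o(m\varepsilon).
\]

Let $\rho>\rho^*(\beta)$. If $\rho>1$, the power of Bonferroni already tends to
$1$. Otherwise $2\beta<\rho\le1$ and $\psi(1)>0$. Fix $v_0\in(2\beta,\rho)$.
Then $\psi>0$ on $[v_0,\rho]$. Also $\psi>0$ on $[\rho,1]$, where $\psi$ is
concave in $\sqrt v$. By continuity, $\psi$ is bounded away from $0$ on a
neighborhood of $[v_0,1]$. Hence $F(t)/\sqrt t\to\infty$ uniformly for
$t\in[\alpha/m,m^{-v_0}]$. By \eqref{eq:conc}, with probability tending to one,
\[
N(t)\ge m\sqrt{5t/\alpha}\qquad\text{for all }t\in[\alpha/m,m^{-v_0}].
\]
Put $\tilde\alpha_j=\alpha/m+\alpha(j^2-1)/(5m^2)$, so that
$\alpha j^2/(5m^2)\le\tilde\alpha_j\le\alpha_j$. On the above event
$N(\alpha_j)\ge j$ whenever $\tilde\alpha_j\le m^{-v_0}$. Therefore Q$_1$ can
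only stop at a critical value larger than $m^{-v_0}$, and it rejects all
$p$-values up to $m^{-v_0}$. As $F_1(m^{-v_0})\to1$, its power tends to $1$.
\qed

\subsection{Proof of Theorem \ref{th:misc}}

\underline{(a):} Fix a distribution as in the statement. Let $B$ be the event
that some true $p$-value is at most $t_1$, so that $P(B)\le\alpha$. Modify $p$
on $B$ by replacing the false $p$-values with new independent uniform variables.
The true $p$-values are unchanged, so the modified vector has $\FDR\le\alpha$.

Let $P_0$ be the law of $m$ independent uniform variables. By symmetry,
$\E_0[(V/R)\one\{p_{1:m}\le t_1\}]=\alpha m_0/m$. On
$\{p_{1:m}\le t_1\}\setminus B$ the smallest $p$-value has its index outside
$I_0$, so this event has $P_0$-probability at most $\alpha m_1/m$. Consequently,
\[
\alpha\ge\E_0\Bigl(\frac VR\one_B\Bigr)+\E\Bigl(\frac VR\one_{B^c}\Bigr)
\ge\alpha-\frac{2\alpha m_1}m+\frac{P(\{V>0\}\cap B^c)}{m_1+1},
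\]
which proves the claim.

\underline{(b):} Condition on the false $p$-values and put
$v_j=j-\#\{i\notin I_0:p_i\le\alpha_j\}$. These numbers are now constants. If
$R\ge1$, then $N(\alpha_R)=R$ and hence $V=v_R$. If $R\ge j$, at least $v_j$
true $p$-values are at most $\alpha_j$. Markov's inequality gives
\[
P(R\ge j)\le m\alpha_j/v_j\qquad\text{whenever }v_j\ge1 .
\]
Suppose first that $v_j\ge1$ for some $j\le\alpha/c$, and take the smallest such
$j$. Then $V>0$ implies $R\ge j$, which has probability at most
$m\alpha_j=\alpha$.

Otherwise, for $0<y\le1$ let $j$ be the smallest index with $v_j\ge yj$. If
there is none, then $V/R<y$. If there is one, then $j>\alpha/c$ and
\[
P(V/R\ge y)\le P(R\ge j)\le cj/v_j\le c/y .
\]
Integration yields $\FDR\le\int_0^1\min(1,c/y)\,dy=c\log(e/c)\le\alpha$. \qed

\end{document}
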